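# A tight lower bound on multiplier travel for proximal ADMM with nondecreasing penalties in nonconvex and nonsmooth structured optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-perturbed ADMM of Li, Liu, Shao, Wu and Xu keeps its auxiliary multiplier bounded by confining it to a path of finite length. We determine the cost of such a restriction, whatever the multiplier rule. We consider momentum-free proximal ADMM steps from a feasible point. The penalty is nondecreasing and at least the smoothness constant, and the primal step sizes are at most of the order of its inverse. In normalized units, suppose that the multiplier path has length at most $B$ and the penalty is at most $\kappa$. We prove that the best worst-case stationarity residual of deterministic first-order methods of this form after $N$ iterations is of order
$$\max\big\{N^{-1/2},\ \min\{(1+B)^{-1},\ N^{-1/3}+\kappa^{-1}\}\big\}.$$
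The inner minimum is a lower bound for every multiplier sequence within the budget, even one chosen with full knowledge of the problem. The hard instance has three scalar variables and depends only on $N$, $B$ and $\kappa$. It also shows that the convergence theorem stated for the proximal-perturbed ADMM fails for every admissible choice of parameters with a positive proximal term.

**Key words:** Nonconvex and nonsmooth structured optimization, Proximal ADMM, Proximal-perturbed Lagrangian function, Multiplier travel, Lower complexity bound

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C60

## 1 Introduction

This paper concerns the structured problem
$$\min\ \theta_1(p)+\theta_2(q)\quad\text{s.t. } Ap+q=b,\quad p\in\mathcal P. \tag{1}$$
Here $\theta_1:\mathbb R^n\to\mathbb R$ is convex, $\theta_2:\mathbb R^m\to\mathbb R$ has a Lipschitz gradient but need not be convex, and $\mathcal P$ is nonempty, closed and convex. Continuing the work of Yin et al. [2], Li et al. [1] proposed for (1) a proximal alternating direction method of multipliers (ADMM) called PPLF-PADMM. Its primal steps use the vector $\lambda_k=\nu_k+\rho(Ap_k+q_k-b)$, where the penalty $\rho$ is fixed and
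$$\nu_{k+1}=\nu_k+\frac{\delta_0r^k}{1+\|\lambda_k-\nu_k\|^2}(\lambda_k-\nu_k),\qquad 0<r<1. \tag{2}$$
The path traced by $\{\nu_k\}$ therefore has length at most $\delta_0/(2(1-r))$. We call this length the *travel* of the multiplier.

Rule (2) comes from Kim's proximal-perturbed Lagrangian [3, 4], which is also used in [5]. Kim remarked that a small $r$ can leave the multiplier far from its correct value, and recommended $r$ close to one. In [6] the geometric factor is replaced by one of order $k^{-a}$ with $2/3<a\le1$. Small dual steps are also a common way to bound multipliers in augmented Lagrangian methods with growing penalties; see [7, 8] and the discussion in [9]. By contrast, proximal ADMM with undamped multiplier updates and a sufficiently large fixed penalty attains the residual rate $N^{-1/2}$ [10]. It is thus natural to ask how much travel a given rate requires.

On the side of lower bounds, $\Omega(\varepsilon^{-2})$ oracle calls are necessary for smooth problems [11] and for affinely constrained composite problems [12]. These results do not depend on how the multiplier moves. The closest work we know is that of Li, Deng, Hu and Cui [13]. For a different composite model, they obtain tight bounds $\Theta(\varepsilon^{-4})$ and $\Theta(\varepsilon^{-3})$ for a family of linearized augmented Lagrangian methods with constant parameters and a prescribed multiplier recursion. We are not aware of an earlier lower bound in terms of travel that holds for arbitrary multiplier sequences.

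We prove such a bound for Algorithm 1 below, which contains the primal steps of PPLF-PADMM and of the classical ADMM and allows any nondecreasing penalty above the smoothness constant. In normalized units, guaranteeing a small residual $\varepsilon$ requires

- either travel $\Omega(\varepsilon^{-1})$,
- or both a penalty $\Omega(\varepsilon^{-1})$ and $\Omega(\varepsilon^{-3})$ iterations.

Both alternatives are attained. Within this scheme, travel of order $N^{1/3}$ gives no better worst-case rate than a multiplier frozen at zero, while travel of order $N^{1/2}$ is necessary and sufficient for the rate $N^{-1/2}$. In particular, Theorem 3.1(iii) of [1] is false, and it cannot be restored by replacing (2) with another rule of prescribed finite travel.

Our example uses a long and gentle slope, a familiar device in lower bounds for specific methods [14]. The additional ingredient is an oscillating term that vanishes on the feasible set but creates barriers in every augmented Lagrangian with a moderate penalty. The matching upper bounds use standard descent arguments.

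## 2 Preliminaries

We write $t_+=\max\{t,0\}$, $\|p\|_F^2=p^\top Fp$ and $1/\infty=0$. The convex subdifferential is denoted by $\partial$ and the normal cone of $\mathcal P$ by $N_{\mathcal P}$. The relation $\asymp$ means equality up to positive absolute constant factors.

**Lemma 2.1** [15] If $\nabla\theta$ is $L$-Lipschitz, then $\theta(q')\le\theta(q)+\langle\nabla\theta(q),q'-q\rangle+\frac L2\|q'-q\|^2$ for all $q,q'$. Consequently, $\|\nabla\theta(q)\|^2\le2L(\theta(q)-\inf\theta)$.

**Proposition 2.1** [11, Theorem 1] There is an absolute constant $c_1>0$ with the following property. Let $L,\Delta>0$ and $N\ge1$, and consider any deterministic algorithm that queries function values and gradients. Then there are a dimension $d$ and a function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ such that $\|\nabla f\|\ge c_1\sqrt{L\Delta/N}$ at the first $N+1$ query points.

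**Definition 2.1** The class $\mathcal C(L,\Delta)$ consists of the problems (1), each with a feasible starting point $(p_0,q_0)$, such that $\|A\|\le1$, $\nabla\theta_2$ is $L$-Lipschitz, and
$$\theta_1(p_0)+\theta_2(q_0)-\inf_{\mathcal P}\theta_1-\inf\theta_2\le\Delta .$$

**Definition 2.2** For $p\in\mathcal P$, the *residual* is
$$R(p,q)=\inf_{\lambda\in\mathbb R^m}\max\Big\{\operatorname{dist}\big(0,\partial\theta_1(p)+N_{\mathcal P}(p)+A^\top\lambda\big),\ \|\nabla\theta_2(q)+\lambda\|,\ L\|Ap+q-b\|\Big\}.$$
A triple $(p,q,\lambda)$ is *stationary*, as in [1], if all three entries of the maximum vanish.

Since $R$ uses the best $\lambda$, a lower bound on $R$ holds whichever multiplier a method reports.

## 3 The Algorithmic Scheme and Its Theoretical Analysis

We keep the primal steps of [1], admit their usual variants, and leave the multiplier free.

---

**Algorithm 1** Proximal ADMM with an arbitrary multiplier sequence.

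**Input:** a problem in $\mathcal C(L,\Delta)$ with its starting point. Set $\nu_{-1}=0$ and $\rho_{-1}=L$.

**for** $k=0,1,\dots,N-1$ **do**

Choose any $\nu_k\in\mathbb R^m$ and $\rho_k\ge\rho_{k-1}$, and set $\lambda_k=\nu_k+\rho_k(Ap_k+q_k-b)$. Compute
$$p_{k+1}\in\arg\min\Big\{\theta_1(p)+\langle\lambda_k,Ap\rangle+\tfrac12\|p-p_k\|_{F_k}^2\ \Big|\ p\in\mathcal P\Big\}, \tag{3a}$$
$$q_{k+1}=q_k-\frac1{\eta_k}\Big(\nabla\theta_2(\hat q_k)+\nu_k+\rho_k(A\hat p_k+q_k-b)\Big), \tag{3b}$$
where $F_k\succeq\rho_kA^\top A$, $\hat p_k\in\{p_k,p_{k+1}\}$, $\hat q_k\in\{q_k,q_{k+1}\}$ and $\eta_k\ge2\rho_k$.

For the choice $(\hat p_k,\hat q_k)=(p_{k+1},q_{k+1})$, only $\eta_k\ge\rho_k$ is required.

Either step may be skipped, by setting $p_{k+1}=p_k$ or $\eta_k=\infty$.

**end for**

---

A *run* is any sequence that obeys these rules. Its travel is
$$V=\sum_{k=0}^{N-1}\|\nu_k-\nu_{k-1}\|.$$
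PPLF-PADMM, with $F\succ0$ and $\rho\ge L$, corresponds to constant parameters, $(\hat p_k,\hat q_k)=(p_k,q_k)$ and rule (2). The primal steps of the classical ADMM correspond to $F_k=\rho_kA^\top A$, $\eta_k=\rho_k$ and $(\hat p_k,\hat q_k)=(p_{k+1},q_{k+1})$.

We first construct the hard instance for $L=100$ and $\Delta=4$. Let $h$ be the odd function with $h'(w)=\min\{1,(2-|w|)_+\}$, and let $\psi(w)=|w-h(w)|$. Then $h$ is nondecreasing, $|h|\le3/2$, and $\psi'(w)=\operatorname{sign}(w)(1-h'(w))$. On $[-1,1]$ we have $h(w)=w$ and $\psi(w)=0$.

For $0<\sigma\le1/24$, put $T=1/\sigma$. With $p\in\mathbb R$ and $q=(x,w)\in\mathbb R^2$, define
$$\begin{gathered}
A=(-1,0)^\top,\quad b=0,\quad\mathcal P=[0,T],\quad(p_0,q_0)=0,\quad\theta_1(p)=\operatorname{dist}(p,\mathcal P),\\
\theta_2(x,w)=-\sigma x+h(w)\sin x+\psi(w)+\psi\big((x-T)_+\big).
\end{gathered} \tag{4}$$
The linear constraint reads $x=p$, $w=0$. We write the components of a multiplier as $\nu=(\nu^x,\nu^w)$.

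The intuition is as follows. On the feasible set the objective is just $-\sigma x$. Eliminating $w$ from the augmented Lagrangian adds approximately $-(\sin x+\nu^w)^2/(2\rho)$. Unless $\rho$ is at least of order $1/\sigma$, this term creates a barrier in every period, and changing $\nu^w$ only moves the barrier. Each period must therefore be paid for, either by a constant amount of travel or by about $\sigma^{-2}$ short steps. The next four lemmas make this precise.

**Lemma 3.1** Problem (4) belongs to $\mathcal C(100,4)$, the functions $\theta_1$ and $\theta_2$ are coercive, $|\partial_x\theta_2|\le3$ and $|\partial_w\theta_2|\le1$. Moreover, $R(p,q)\ge\sigma/4$ whenever $p\in\mathcal P$ and $x\le T-1$.

**Proof** We have
$$\partial_x\theta_2=-\sigma+h(w)\cos x+\psi'((x-T)_+),\qquad\partial_w\theta_2=h'(w)\sin x+\psi'(w), \tag{5}$$
which gives the two derivative bounds. The Lipschitz constants of $\partial_x\theta_2$ in $x$ and $w$ are at most $5/2$ and $1$. Those of $\partial_w\theta_2$ are at most $1$ and $2$. Hence $\nabla\theta_2$ is $4$-Lipschitz.

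Since $\psi'=1$ on $[2,\infty)$ and $0<\sigma<1$, the function $\theta_2$ is coercive, and $\theta_2\ge-\sigma(T+2)-3/2\ge-4$. Also $\theta_1$ is coercive and $\theta_1(0)=\theta_2(0)=0$. This proves the first sentence.

Now let $x\le T-1$, and suppose that some $\lambda$ makes all three entries in Definition 2.2 smaller than $\sigma/4$. The third entry gives $|w|<\sigma/4$ and $p<T$. All elements of $\partial\theta_1(p)+N_{\mathcal P}(p)$ are then nonpositive. As $A^\top\lambda=-\lambda^x$, the first entry gives $\lambda^x<\sigma/4$. By (5), $\partial_x\theta_2+\lambda^x<-\sigma/2$, which contradicts the bound on the second entry. ∎

In Lemmas 3.2–3.4 we fix a run on (4) with $\nu_0=0$. Recall that $\rho_k\ge100$. Set $\nu_N=\nu_{N-1}$ and $\rho_N=\rho_{N-1}$, and define
$$\alpha_k=\frac{\rho_k}{\eta_k}\in[0,1],\qquad f_k=-\partial_x\theta_2(\hat q_k),\qquad y_k=p_k-\frac{\nu_k^x}{\rho_k},\qquad M_k=\max\{x_k,y_k\}.$$
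The quantity $M_k$ measures progress along the slope. To record the changes of the multiplier and their lingering effect, let
$$\omega_k=\|\nu_{k+1}-\nu_k\|+\Big\|\frac{\nu_{k+1}}{\rho_{k+1}}-\frac{\nu_k}{\rho_k}\Big\|,\qquad E_0=0,\qquad E_{k+1}=(1-\alpha_k)E_k+\omega_k.$$

**Lemma 3.2** The following three relations hold:
$$\sum_{k<N}(\omega_k+\alpha_kE_k)\le4V, \tag{6}$$
$$\max\big\{|x_k-y_k|,\ |w_k+\nu_k^w/\rho_k|\big\}\le0.03+E_k, \tag{7}$$
$$M_{k+1}-M_k\le\omega_k+\frac{\alpha_k}{\rho_k}(f_k)_+\le\omega_k+0.03\,\alpha_k. \tag{8}$$

**Proof** Since $\|\nu_k\|\le V$ and $\rho_k$ is nondecreasing,
$$\sum_k\omega_k\le V+\sum_k\frac{\|\nu_{k+1}-\nu_k\|}{\rho_{k+1}}+V\sum_k\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big)\le1.02\,V.$$
Summing the recursion for $E_k$ gives $\sum_k\alpha_kE_k\le\sum_k\omega_k$. This proves (6).

As $\theta_1$ vanishes on $\mathcal P$, step (3a) projects $p_k+(\rho_k/F_k)(x_k-y_k)$ onto $\mathcal P$. Here $F_k\ge\rho_k$ and $p_k\in\mathcal P$, so $p_{k+1}=p_k+a_k(x_k-y_k)$ for some $a_k\in[0,1]$. This also covers a skipped step. Put $y_k'=y_k+a_k(x_k-y_k)$. Then $|y_{k+1}-y_k'|\le\omega_k$, and (3b) becomes
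$$x_{k+1}=(1-\alpha_k)x_k+\alpha_k\hat y_k+\frac{\alpha_k}{\rho_k}f_k, \tag{9}$$
$$w_{k+1}=(1-\alpha_k)w_k-\frac{\alpha_k}{\rho_k}\big(\partial_w\theta_2(\hat q_k)+\nu_k^w\big). \tag{10}$$
Here $\hat y_k=y_k$ for the choice $\hat p_k=p_k$, and $\hat y_k=y_k'$ for the other choice. Both $y_k'$ and $\hat y_k$ lie between $x_k$ and $y_k$. Together with $|f_k|\le3$, this proves (8).

By (9),
$$x_{k+1}-y_k'=\pi_k(x_k-y_k)+\frac{\alpha_k}{\rho_k}f_k,$$
where $\pi_k=1-\alpha_k-a_k$ for the first choice and $\pi_k=(1-\alpha_k)(1-a_k)$ for the second. The first choice requires $\alpha_k\le1/2$, so $|\pi_k|\le1-\alpha_k$ in both cases. By (10),
$$w_{k+1}+\frac{\nu_k^w}{\rho_k}=(1-\alpha_k)\Big(w_k+\frac{\nu_k^w}{\rho_k}\Big)-\frac{\alpha_k}{\rho_k}\partial_w\theta_2(\hat q_k).$$
Thus the left side $g_k$ of (7) satisfies $g_0=0$ and $g_{k+1}\le(1-\alpha_k)g_k+0.03\alpha_k+\omega_k$. Induction gives (7). ∎

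Call a block of iterations $\{i,\dots,j-1\}$ *quiet* if $\sum_{k=i}^{j-1}(\omega_k+\alpha_kE_k)\le0.01$. Define
$$\chi=\max_{k<N}\ \frac1{\rho_k}\Big(\sigma-\frac1{8\rho_k}\Big)_+ .$$
Maximizing over $1/\rho_k$ shows that
$$\chi\le2\sigma^2,\qquad\text{and}\qquad\chi=0\ \text{ if all }\rho_k\le\frac1{8\sigma}. \tag{11}$$

**Lemma 3.3** Every quiet block satisfies $M_j-M_i\le7+32\chi(j-i)$.

**Proof** We may assume that $M_j-M_i>7$.

*Step 1: the lingering effect is small.* By (8), $\sum_{k=i}^{j-1}\alpha_k\ge1$, and hence $\prod_{k=i}^{j-1}(1-\alpha_k)\le1/2$. Since $E_k\ge E_i\prod_{l=i}^{k-1}(1-\alpha_l)$, we obtain
$$0.01\ge\sum_{k=i}^{j-1}\alpha_kE_k\ge E_i\Big(1-\prod_{k=i}^{j-1}(1-\alpha_k)\Big)\ge\frac{E_i}2 .$$
Therefore $E_k\le0.03$ for $i\le k\le j$. Choose $s\in\{-1,1\}$ with $s\nu_i^w\le0$, and put $u_k=sw_k$. Quietness and (7) give
$$s\nu_k^w\le0.01,\qquad|x_k-y_k|\le0.06,\qquad u_k\ge-0.07\qquad(i\le k\le j). \tag{12}$$

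*Step 2: checkpoints.* A *checkpoint* is a number $\zeta=l\pi-\pi/4$ with $l\in\mathbb Z$ and $(-1)^l=s$. Since $1/4<\pi/12$,
$$s\sin x\le-\tfrac12\quad\text{and}\quad\tfrac12\le s\cos x\le1\qquad\text{whenever }|x-\zeta|\le\tfrac14. \tag{13}$$
Fix a checkpoint $\zeta\in[M_i+1/8,\,M_j-1/8]$. Let $k''$ be the first index after $i$ with $M_{k''}\ge\zeta+1/8$. Let $k'$ be the last index in $[i,k'')$ with $M_{k'}\le\zeta-1/8$.

By (8), one iteration of the block raises $M_k$ by at most $0.04$. Hence $|M_k-\zeta|\le0.165$ for $k'\le k\le k''$, and (12) gives $|x_k-\zeta|\le0.225$ for these $k$. Write $\hat q_k=(\hat x_k,s\hat u_k)$. Then (13) applies to $\hat x_k$ for all $k'\le k<k''$.

*Step 3: the barrier forms.* Let $d_k=(1/(4\rho_k)-u_k)_+$. We claim that
$$\Big(\frac1{4\rho_k}-u_{k+1}\Big)_+\le(1-\alpha_k)d_k\qquad(k'\le k<k''). \tag{14}$$
There are three cases.

- If $\hat u_k\le1$, then (5), (12) and (13) give $s\,\partial_w\theta_2(\hat q_k)=s\sin\hat x_k\le-1/2$. By (10), $u_{k+1}\ge(1-\alpha_k)u_k+0.49\,\alpha_k/\rho_k$, which implies (14).
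- If $\hat u_k>1$ and the choice is $\hat q_k=q_{k+1}$, then $u_{k+1}>1$ and the left side of (14) is zero.
- If $\hat u_k>1$ and the choice is $\hat q_k=q_k$, then $\alpha_k\le1/2$. By (10), $u_{k+1}\ge1/2-1.01/200$, and the left side of (14) is again zero.

Since $\rho_{k+1}\ge\rho_k$, (14) yields $d_{k+1}\le(1-\alpha_k)d_k$. Together with (12), this gives
$$\sum_{k=k'}^{k''-1}\alpha_kd_k\le d_{k'}\le0.08 .$$
The definition of $d_k$ and (14) also show that $\hat u_k\ge1/(4\rho_k)-d_k$. The right side lies in $[-1,1]$ and $h$ is nondecreasing, so $h(\hat u_k)\ge1/(4\rho_k)-d_k$. From (5) and (13) we conclude that
$$f_k\le\sigma-h(\hat u_k)\,s\cos\hat x_k\le\sigma-\frac1{8\rho_k}+d_k .$$
Summing the first inequality in (8) now gives
$$\tfrac14\le M_{k''}-M_{k'}\le0.01+\chi(k''-k')+\frac{0.08}{100}.$$
Hence $\chi(k''-k')\ge1/5$.

*Step 4: counting.* Consecutive checkpoints are $2\pi$ apart, and $M_{k''}\le\zeta+0.165$. The index $k'$ of the next checkpoint is therefore at least the index $k''$ of the present one. So the sets $\{k',\dots,k''-1\}$ of different checkpoints are disjoint.

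The interval $[M_i+1/8,\,M_j-1/8]$ contains at least $(M_j-M_i-1/4)/(2\pi)-1$ checkpoints. By Step 3, it contains at most $5\chi(j-i)$. Thus $M_j-M_i\le2\pi+1/4+10\pi\chi(j-i)$, which proves the lemma. ∎

**Lemma 3.4** For all $k\le N$, we have $x_k\le7+3000V+32\chi N$.

**Proof** Partition $\{0,\dots,k-1\}$ from left to right. Take a longest quiet block, possibly empty, then one separating iteration, and repeat until no index is left. A block and its separator together contribute more than $0.01$ to the sum in (6). Hence there are $S\le400V$ separators and at most $S+1$ blocks.

Apply Lemma 3.3 to the blocks and (8) to the separators. Since $M_0=0$,
$$x_k\le M_k\le7(S+1)+32\chi N+4V+0.03S\le7+3000V+32\chi N.\qquad∎$$

**Theorem 3.1** Let $L,\Delta>0$, $B\in[0,\infty)$, $\kappa\in[1,\infty]$ and $N\in\{1,2,\dots\}\cup\{\infty\}$, where $N$ and $\kappa$ are not both infinite. There is a problem in $\mathcal C(L,\Delta)$ with $n=1$, $m=2$ and coercive $\theta_1,\theta_2$ on which every run of Algorithm 1 with
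$$V\le B\sqrt{L\Delta}\qquad\text{and}\qquad\rho_k\le\kappa L\ \text{ for all }k \tag{15}$$
satisfies
$$\inf_{k\le N}R(p_k,q_k)\ \ge\ c_0\sqrt{L\Delta}\,\min\Big\{\frac1{1+B},\ N^{-1/3}+\frac1\kappa\Big\}.$$
Here $c_0>0$ is an absolute constant; the unoptimized value $10^{-8}$ suffices.

**Proof** Take problem (4) with
$$\sigma=\min\Big\{\frac1{24+180000B},\ \max\Big\{(384N)^{-1/3},\ \frac1{800\kappa}\Big\}\Big\}.$$
Let $\ell=5\sqrt{\Delta/L}$ and $G=\sqrt{L\Delta}/20$, so that $G\ell=\Delta/4$ and $G/\ell=L/100$. Replace $\theta_i$ by $\frac\Delta4\theta_i(\cdot/\ell)$ and $\mathcal P$ by $\ell\mathcal P$. By Lemma 3.1, the new problem belongs to $\mathcal C(L,\Delta)$.

Given a run on the new problem, divide the primal variables by $\ell$, the multipliers by $G$, and $\rho_k,\eta_k,F_k$ by $L/100$. This produces a run on (4) with travel at most $20B$ and penalties in $[100,100\kappa]$. It also divides the residual by $G$.

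Suppose first that $N<\infty$. Insert an initial iteration with multiplier $0$, penalty $100$ and both steps skipped. The travel is unchanged, and Lemma 3.4 applies with $N+1\le2N$ iterations. It gives
$$x_k+1\le(8+60000B)+64\chi N .$$
The first term is at most $T/3$ by the choice of $\sigma$. For the second term we use (11). If $\sigma\le1/(800\kappa)$, then $\chi=0$. Otherwise $\sigma^3\le1/(384N)$, and $64\chi N\le128\sigma^2N\le T/3$. In both cases,
$$x_k\le T-1\qquad\text{for all }k. \tag{16}$$
If $N=\infty$, then $\sigma\le1/(800\kappa)$, and the same argument gives (16) on every finite initial part of the run.

By Lemma 3.1, every iterate of the original run has residual at least $G\sigma/4=\sigma\sqrt{L\Delta}/80$. Finally, $\sigma\ge\min\{(1+B)^{-1},N^{-1/3}+\kappa^{-1}\}/180000$. ∎

**Corollary 3.1** Fix $L,\Delta>0$ and parameters $\rho>0$, $\eta\ge2\rho$, $F\ge\rho$, $\delta_0>0$, $r\in(0,1)$. There is a problem in $\mathcal C(L,\Delta)$ with $n=1$, $m=2$, $\|A\|=1$ and coercive $\theta_1,\theta_2$ on which PPLF-PADMM, started with $\lambda_0=\nu_0=0$, generates a bounded sequence with no stationary accumulation point. The same problem has this property if (2) is replaced by any rule with travel at most $\delta_0/(2(1-r))$.

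**Proof** Let $L'=\min\{L,\rho\}$. Apply Theorem 3.1 to $\mathcal C(L',\Delta)\subseteq\mathcal C(L,\Delta)$ with
$$N=\infty,\qquad\kappa=\frac{\rho}{L'},\qquad B=\frac{\delta_0}{2(1-r)\sqrt{L'\Delta}}.$$
Work in the coordinates of (4). The sequences $\{p_k\}$, $\{\nu_k\}$ and $\{E_k\}$ are bounded. By (7), so are $\{q_k\}$ and $\{\lambda_k\}$. By (16), every accumulation point has $x\le T-1$. By Lemma 3.1, it is not stationary. ∎

For $\|A\|=1$ and $F>0$, the conditions of [1] imply $\eta>3\rho$ and $F>3\rho$. Corollary 3.1 therefore contradicts [1, Theorem 3.1(iii)] for all such parameters. The proof of [1, Lemma 3.3] assumes that $z_k=(\lambda_k-\nu_k)/\gamma$, with a fixed $\gamma>0$, satisfies $\|z_{k+1}\|\le\gamma\|z_{k+1}-z_k\|$. This fails whenever $z_k$ tends to a nonzero limit.

We next show that Theorem 3.1 is tight. Both methods below use constant parameters and the explicit choice $(\hat p_k,\hat q_k)=(p_k,q_k)$ of [1]. Write $c_k=Ap_k+q_k-b$.

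**Lemma 3.5** Let $\nu_k=0$, $\rho_k=\rho:=L\min\{N^{1/3},\kappa\}$, $\eta_k=6\rho$ and $F_k=9\rho I$. On every problem in $\mathcal C(L,\Delta)$,
$$\min_{k\le N}R(p_k,q_k)\le6\sqrt{L\Delta}\,\big(N^{-1/3}+\kappa^{-1}\big).$$

**Proof** The iteration is a proximal gradient step for $\Phi=\theta_1+\theta_2+\frac\rho2\|Ap+q-b\|^2$ over $p\in\mathcal P$. The metric is at least $6\rho I$, and the smooth part of $\Phi$ has a $3\rho$-Lipschitz gradient. Let $D_k=\|(p_{k+1}-p_k,q_{k+1}-q_k)\|$. Convexity of $\theta_1$ and Lemma 2.1 give
$$\Phi(p_{k+1},q_{k+1})\le\Phi(p_k,q_k)-4\rho D_k^2 .$$
As $c_0=0$, it follows that $\theta_2(q_k)-\inf\theta_2\le\Delta$ for all $k$, and that $D_k^2\le\Delta/(4\rho N)$ for some $k<N$.

For this $k$, estimate $R(p_{k+1},q_{k+1})$ using $\lambda=\lambda_k=\rho c_k$. By (3a) and (3b), the first two entries are at most $9\rho D_k$ and $7\rho D_k$. By (3b) and Lemma 2.1, $\rho\|c_k\|\le\sqrt{2L\Delta}+6\rho D_k$. Also $\|c_{k+1}\|\le\|c_k\|+2D_k$. Since $\rho\ge L$,
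$$R(p_{k+1},q_{k+1})\le9\rho D_k+\frac L\rho\sqrt{2L\Delta}\le\frac92\sqrt{\frac{\rho\Delta}N}+\frac L\rho\sqrt{2L\Delta}.$$
Substituting the value of $\rho$ finishes the proof. ∎

**Lemma 3.6** Let $\rho_k=L$, $\eta_k=6L$, $F_k=9LI$ and $\nu_k=-\nabla\theta_2(q_k)+5Lc_k$. On every problem in $\mathcal C(L,\Delta)$, the first $K\ge1$ iterations satisfy
$$\min_{k\le K}R(p_k,q_k)\le13\sqrt{L\Delta/K},\qquad V\le13\sqrt{KL\Delta}.$$

**Proof** Put $t_k=\|p_{k+1}-p_k\|$ and $t_{-1}=0$. Since $\lambda_k=-\nabla\theta_2(q_k)+6Lc_k$, step (3b) gives $q_{k+1}=q_k-c_k=b-Ap_k$. Therefore
$$\|c_k\|\le t_{k-1},\qquad\|\lambda_k+\nabla\theta_2(q_{k+1})\|\le7Lt_{k-1}. \tag{17}$$
Let $H(p)=\theta_1(p)+\theta_2(b-Ap)$. The optimality condition of (3a), Lemma 2.1 and (17) yield
$$\begin{aligned}
H(p_{k+1})-H(p_k)&\le-\big\langle\lambda_k+\nabla\theta_2(q_{k+1}),A(p_{k+1}-p_k)\big\rangle-\tfrac{17}2Lt_k^2\\
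&\le7Lt_{k-1}t_k-\tfrac{17}2Lt_k^2 .
\end{aligned}$$
Summing and using $2t_{k-1}t_k\le t_{k-1}^2+t_k^2$, we get $\sum_{k<K}t_k^2\le\Delta/L$.

With $\lambda=\lambda_k$, (3a) and (17) give $R(p_{k+1},q_{k+1})\le9L\max\{t_k,t_{k-1}\}$. For some $k<K$ this is at most $9\sqrt{2L\Delta/K}$, which proves the first bound.

Finally, $\|\nu_0\|\le\sqrt{2L\Delta}$, and $\|\nu_k-\nu_{k-1}\|\le5L\|c_k\|+6L\|c_{k-1}\|$ for $k\ge1$. By (17) and the Cauchy–Schwarz inequality,
$$V\le\sqrt{2L\Delta}+11L\sum_{k<K}t_k\le13\sqrt{KL\Delta}.\qquad∎$$

A *first-order method* is a deterministic rule for running Algorithm 1 with $\hat q_k=q_k$, whose choices at iteration $k$ depend on $\theta_2$ only through its values and gradients at $q_0,\dots,q_k$. It may use $N,B,\kappa,L,\Delta$ and all other problem data. Let
$$R^*(N,B,\kappa)=\inf_{\text{methods}}\ \sup_{\mathcal C(L,\Delta)}\ \min_{k\le N}R(p_k,q_k).$$
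The infimum is over first-order methods that obey (15) on every problem, and the supremum includes all dimensions.

**Theorem 3.2** For every integer $N\ge1$, every $B\in[0,\infty)$ and every $\kappa\in[1,\infty]$,
$$R^*(N,B,\kappa)\ \asymp\ \sqrt{L\Delta}\,\max\Big\{N^{-1/2},\ \min\Big\{\frac1{1+B},\ N^{-1/3}+\frac1\kappa\Big\}\Big\}.$$

**Proof** Theorem 3.1 gives the lower bound by the inner minimum. For the term $N^{-1/2}$, take $\theta_1=0$, $\mathcal P=\mathbb R^d$, $A=I$, $b=0$, $(p_0,q_0)=0$ and $\theta_2=f$. Then $R(p,q)\ge\|\nabla f(q)\|/2$, and Proposition 2.1 applies to the points $q_0,\dots,q_N$.

For the upper bound, Lemma 3.5 gives $R^*\le6\sqrt{L\Delta}(N^{-1/3}+\kappa^{-1})$ with zero travel. It remains to show that
$$R^*\le260\sqrt{L\Delta}\,\max\{N^{-1/2},(1+B)^{-1}\}. \tag{18}$$
If $B<13$, this follows from the bound $R^*\le12\sqrt{L\Delta}$ just obtained. If $B\ge13$, run the method of Lemma 3.6 for $K=\min\{N,\lfloor B^2/169\rfloor\}$ iterations and then keep all variables fixed. This method obeys (15), and $K\ge\min\{N,B^2/338\}$ gives (18). ∎

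The last result treats polynomially decaying bounds on the individual multiplier increments, such as those produced by the schedules in [6].

**Corollary 3.2** Let $a\ge0$. Consider first-order methods with no upper bound on the penalty and with $\|\nu_k-\nu_{k-1}\|\le\sqrt{L\Delta}\,(k+1)^{-a}$ for all $k\ge0$. Their best worst-case value of $\min_{k\le N}R(p_k,q_k)$ on $\mathcal C(L,\Delta)$ is $\asymp\sqrt{L\Delta}\,N^{-\mu(a)}$, where
$$\mu(a)=\begin{cases}1/2,&0\le a\le1/2,\\ 1-a,&1/2\le a\le2/3,\\ 1/3,&a\ge2/3.\end{cases}$$

**Proof** The lower bound of order $N^{-1/2}$ follows as in Theorem 3.2. The travel is at most $3N^{1-a}\sqrt{L\Delta}$ if $a\le2/3$, and at most $3N^{1/3}\sqrt{L\Delta}$ if $a\ge2/3$. Theorem 3.1 with $\kappa=\infty$ then gives the other two lower bounds.

For $a\ge2/3$, Lemma 3.5 gives the upper bound. For $a<2/3$, let $K=\lfloor\min\{N/2,\ N^{2-2a}/676\}\rfloor$. If $K=0$, then $N$ is bounded by an absolute constant and Lemma 3.5 suffices.

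Otherwise, simulate $K$ iterations of the method in Lemma 3.6. Split each multiplier change into the fewest equal pieces (at least one) of length at most $\sqrt{L\Delta}\,N^{-a}$, and skip both primal steps until the last piece. This takes at most $K+13\sqrt K\,N^a\le N$ iterations. Since $K\ge N^{2\mu(a)}/1352$, Lemma 3.6 gives the required residual. ∎

**Remark 3.1** A penalty that may decrease can do the work of the multiplier, which is why Algorithm 1 excludes it. Keep $\nu=0$, write $y=b-Ap$, and perform three iterations.

1. With $p$ fixed, take an implicit $q$-step with $\eta=\rho=\rho'>L$. It gives $q'$ with $\|q'-y\|\le\|\nabla\theta_2(y)\|/(\rho'-L)$.
2. With $p$ fixed, take an explicit $q$-step with $\rho=L$ and $\eta=2L$.
3. With $q$ fixed, take a $p$-step with $\rho=2L$.

The last step uses $\lambda=-\nabla\theta_2(q')+L(q'-y)$, which tends to $-\nabla\theta_2(y)$ as $\rho'\to\infty$. With zero travel, these iterations thus reproduce a proximal gradient step for $\theta_1(p)+\theta_2(b-Ap)$ over $\mathcal P$ to any accuracy.

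## 4 Conclusion

For the proximal ADMM steps of Algorithm 1 with nondecreasing penalties, we have determined, up to absolute constants, how the worst-case residual on problem (1) depends on the iteration count, the penalty and the travel of the multiplier. A fixed penalty combined with a prescribed finite travel, as in PPLF-PADMM, leaves a positive worst-case error. A large penalty reduces this error only at the rate $N^{-1/3}$, and the rate $N^{-1/2}$ requires travel of order $\sqrt N$. The hard instance depends on the budgets. The lower bound does not cover primal steps with momentum or auxiliary proximal centers, and the corresponding trade-off for such methods is not settled here.
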